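# Batch Updating of a Posterior Tree Distribution over All Meta-Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Nakahara and Matsushima gave a batch method for the posterior distribution over a meta-tree, where the feature tested at each node is known. We extend it to unknown features. For $K$ features and depth $D$, the known extensions examine on the order of $K^{D}$ combinations. We reduce the dependence on $K$ to $K^{O(\sqrt D)}$ for every sample size, and obtain polynomial cost for moderately large samples. The expected total variation error is an arbitrarily small constant when the data follow the model and the features are independent or weakly dependent. We also show that the square root is necessary for screening by statistical queries.

## 1. Introduction

A decision tree can be regarded as a hidden parameter of the process that generates the data. Bayes optimal prediction then requires its posterior distribution. Nakahara and Matsushima [1], building on [2, 3], calculated this distribution in one batch over a meta-tree, that is, over all prunings of a tree whose feature assignment is given.

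In practice, however, the assignment is unknown, and two approaches are available. The first sums over all assignments by dynamic programming [4–7]. It is exact, but the exponent of $K$ in its cost grows linearly with the depth. The second is Markov chain Monte Carlo [8, 9]. It converges eventually, but standard tree samplers can mix exponentially slowly [10], and the polynomial mixing bounds of [11] concern one feature. To our knowledge, no earlier method has both a total variation guarantee for this posterior and an exponent sublinear in the depth.

In this paper, we give such a method. It sorts the features at each node by a covariance score and retains the paths on which the *product* of the ranks is within a budget. For $n$ data points and expected error $\varepsilon$, its cost is
$$(n/\varepsilon)^{O(1)}K^{O(\sqrt{\log(n/\varepsilon)})},$$
whatever the maximum depth. For a given depth, the exponent of $K$ falls to a constant, and finally to one, as $n$ grows. When the assignment is known, the updating formulas become those of [1].

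Several ingredients have precedents. Averaging over a few promising splits goes back to Buntine's option trees [12]. Rank-limited search appears in limited discrepancy search [13] and Top-$k$ trees [14]. Randomness in the tree or in the input distribution is known to make relevant features detectable [15, 16]. Those works learn an accurate predictor from a large sample. A posterior distribution must also account for the nodes that have too few data points to reveal their feature. Our main point is that a path contains only about $\sqrt D$ such nodes that are expensive to search.

## 2. Preliminaries

Let $M,K\ge2$ and $D_{\max}\ge1$, and write $[n]=\{1,\dots,n\}$. The nodes of the perfect $M$-ary tree $T_{\max}$ are the words $s$ over $[M]$ of length $|s|\le D_{\max}$. The root is $s_\lambda$, and the children of $s$ are $sa$ for $a\in[M]$. A pruned subtree $T$ with inner nodes $\mathcal I(T)$ and leaves $\mathcal L(T)$ has prior probability
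$$p(T)=\prod_{s\in\mathcal I(T)}g_s\prod_{s\in\mathcal L(T)}(1-g_s),\tag{1}$$
where $g_s=0$ at depth $D_{\max}$. Equivalently, we draw independent $\xi_s\sim\mathrm{Bernoulli}(g_s)$ and grow $T$ from the root, stopping wherever $\xi_s=0$.

Each node has a parameter $\theta_s\sim p(\theta_s)$. Each $s\in\mathcal I(T_{\max})$ has a feature index $k_s\sim\pi_s$, where $\pi_s$ is an arbitrary distribution on $[K]$. All these variables are independent. Each value of $\boldsymbol k=(k_s)$ defines one meta-tree. Point masses $\pi_s$ give the model of [1], and uniform $\pi_s$ give the feature prior of [9].

An explanatory variable $\boldsymbol x\in[M]^K$ starts at the root and moves from an inner node $s$ to the child $sx_{k_s}$. At the leaf $s$ of $T$ that it reaches, $y$ is drawn from $p(y|\theta_s)$. We observe $n$ such pairs $(\boldsymbol x^n,y^n)$. Only $\boldsymbol k_T=(k_s)_{s\in\mathcal I(T)}$ affects the likelihood, so our target is $p(T,\boldsymbol k_T|\boldsymbol x^n,y^n)$.

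A *cell* is a subset of $[M]^K$ obtained by fixing the values of some features. The set $\mathcal X_s$ of inputs routed through $s$ in $T_{\max}$ is either empty or a cell. Let $A_s=\{i:\boldsymbol x_i\in\mathcal X_s\}$. For $A\subseteq[n]$, define
$$A_{k,a}=\{i\in A:x_{ik}=a\},\qquad m_s(A)=\int\prod_{i\in A}p(y_i|\theta_s)\,p(\theta_s)\,\mathrm d\theta_s .$$
We count arithmetic operations. We suppose that $m_s(A)$ is positive and can be evaluated in $O(n)$ operations, as with the usual conjugate priors.

We use three assumptions. Constants in $O(\cdot)$ may depend on $M$ and on the constants in them.

**Assumption 1.** There is $\bar g\in(0,1)$ such that $g_s\le\bar g$ for all $s$.

**Assumption 2.** There are a known $[0,1]$-valued function $\phi$ and $\kappa,\gamma>0$ such that $\mu(\theta_s)=\mathbb E[\phi(y)|\theta_s]$ satisfies $\Pr\{\mu(\theta_s)\in I\}\le\kappa|I|^\gamma$ for every node $s$ and interval $I$.

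**Assumption 3.** The $\boldsymbol x_i$ are i.i.d. and independent of the parameters. There are $\alpha>0$ and $\Lambda\ge1$ such that, conditionally on any cell:

- each unfixed feature takes each value with probability at least $\alpha$;
- the covariance matrix of the $MK$ indicators $\mathbb 1\{x_k=a\}$ has eigenvalues at most $\Lambda$.

Assumption 2 follows from Hölder's inequality whenever the $\mu(\theta_s)$ have a common density in $L^p$ for some $p>1$. This covers the Bernoulli–beta, categorical–Dirichlet and Poisson–gamma models, with $\phi$ the indicator of one value. It also covers the normal model with a normal-gamma prior, with $\phi$ the indicator that $y$ is below the prior location. Assumption 3 holds with $\Lambda=1$ for independent features whose marginal probabilities are at least $\alpha$. The distribution of $\boldsymbol x$ need not be known.

## 3. Previous studies [1, 4–7]: fixed assignments and exhaustive summation

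In our notation, the main theorem of [1] is the following.

**Proposition 1 ([1]).** *Suppose that $\boldsymbol k$ is given. Put $q_s=m_s(A_s)$ at depth $D_{\max}$, and elsewhere put*
$$q_s=(1-g_s)m_s(A_s)+g_s\prod_aq_{sa}.$$
*Then the posterior of $T$ has the form (1), with $g_s$ replaced by $g_s\prod_aq_{sa}/q_s$ for $s\in\mathcal I(T_{\max})$.*

For unknown $\boldsymbol k$, one can insert a sum over $k_s$ into this recursion. Versions of this idea appear in [4–7]. The recursion then visits every occupied cell that fixes at most $D_{\max}$ features, and there are at least $\binom K{D_{\max}}$ of them.

Cells that contain the same data points can be merged [7], but this does not remove the difficulty. For uniform features and $n\ge3D_{\max}M^{D_{\max}}\ln(MK)$, a union bound shows that the deepest cells contain pairwise different sets of points with high probability. Truncating the depth under Assumption 1 gives the cost $nK^{O(\log(n/\varepsilon))}$ for error $\varepsilon$.

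## 4. Main results: batch updating with unknown assignments

First, fix $\varepsilon\in(0,1/2]$ and define
$$D=\min\Big\{D_{\max},\Big\lceil\frac{\ln(4n/\varepsilon)}{\ln(1/\bar g)}\Big\rceil\Big\},\qquad L=\ln\frac{4M^D}{\varepsilon},$$
$$\ell=L+\ln(5MK),\qquad G=\max\Big\{0,\ln\frac{n\alpha^D}{4\ell}\Big\}.$$
Here $G$ measures the surplus of data in the deepest cells. For a constant $c\ge1$, let
$$d=\Big\lfloor\frac{cL}{G+\sqrt L}\Big\rfloor,\qquad B=e^{cL}K^d,\qquad t=\begin{cases}9\ell,&G=0,\\0,&G>0.\end{cases}\tag{2}$$

**Ranks.** For nonempty $A$, let $\hat z(A,k)$ be the maximum over $a$ of the absolute empirical covariance of $\phi(y_i)$ and $\mathbb 1\{x_{ik}=a\}$ on $A$. For $k\in\operatorname{supp}\pi_s$, put $r_s(A,k)=1$ if $|A|\le t$ or if feature $k$ is constant on $A$. Otherwise, sort the features of $\operatorname{supp}\pi_s$ that are not constant on $A$ by decreasing $\hat z$, breaking ties by index, and let $r_s(A,k)$ be the position of $k$.

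**Screening.** We create *states* $(s,A)$ level by level, each with a *load* $b(s,A)$. The first state is $(s_\lambda,[n])$, with load 1. For a state with $|s|<D$, let
$$\Gamma(s,A)=\{k\in\operatorname{supp}\pi_s:\ b(s,A)\,r_s(A,k)\le B\}.$$
Each $k\in\Gamma(s,A)$ and each $a$ with $A_{k,a}\ne\emptyset$ create the state $(sa,A_{k,a})$ with load $b(s,A)r_s(A,k)$. A state created several times is stored once, with its smallest load. At depth $D$, let $\Gamma(s,A)=\emptyset$.

We call $(T,\boldsymbol k_T)$ *retained* if, for every $s\in\mathcal I(T)$ with $A_s\neq\emptyset$, the pair $(s,A_s)$ is a state and $k_s\in\Gamma(s,A_s)$.

**Updating.** Put $q(s,\emptyset)=1$ and $g_{s,\emptyset}(k)=g_s\pi_s(k)$. For each state, from the bottom up, calculate
$$q(s,A)=(1-g_s)m_s(A)+g_s\sum_{k\in\Gamma(s,A)}\pi_s(k)\prod_aq(sa,A_{k,a}),\tag{3}$$
$$g_{s,A}(k)=\frac{g_s\pi_s(k)\prod_aq(sa,A_{k,a})}{q(s,A)}\quad\text{for }k\in\Gamma(s,A).\tag{4}$$
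Put $g_{s,A}(k)=0$ for other $k$, and $g_{s,A}=\sum_kg_{s,A}(k)$. The output is
$$\hat p(T,\boldsymbol k_T)=\prod_{s\in\mathcal I(T)}g_{s,A_s}(k_s)\prod_{s\in\mathcal L(T)}(1-g_{s,A_s})\tag{5}$$
on retained pairs, and zero elsewhere. It can be sampled from the root downward.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $c=c(M,\bar g,\kappa,\gamma,\alpha,\Lambda)$ such that the following hold for all $n$, $K$, $D_{\max}$, $\varepsilon$ and $(\pi_s)$. Let $\delta$ be the total variation distance between $\hat p$ and $p(T,\boldsymbol k_T|\boldsymbol x^n,y^n)$.*

1. *For every sample, $\hat p$ is the exact posterior conditioned on being retained, and $q(s_\lambda,[n])=(1-\delta)\,p(y^n|\boldsymbol x^n)$.*
2. *For every sample, screening and updating cost*
$$nK\,(M^D/\varepsilon)^{O(1)}K^{O(d)},\qquad\text{where } d\le c\sqrt L .$$
3. *If the parameters and the sample are generated from the model, then $\mathbb E[\delta]\le\varepsilon$.*

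*Proof of part 1.* By induction from the bottom, $q(s,A)$ is the sum, over retained subtrees rooted at $s$ with input $A$, of the prior probability times the marginal likelihood. Indeed, (3) divides this sum according to whether $s$ is a leaf and, if not, according to $k_s$. For $A=\emptyset$ there is no restriction, and the prior probabilities sum to one.

We have $1-g_{s,A}=(1-g_s)m_s(A)/q(s,A)$. Thus every factor $q$ in (5) cancels except the one at the root, and a retained pair has
$$\hat p(T,\boldsymbol k_T)=\frac{p(T,\boldsymbol k_T)\,p(y^n|\boldsymbol x^n,T,\boldsymbol k_T)}{q(s_\lambda,[n])}.$$
This is the conditioned posterior. Hence $\delta$ equals the posterior probability of not being retained, and part 1 follows.

*Proof of part 2.* Fix $s$. Each state $(s,A)$ is reached by a chain of states whose ranks have product at most $B$. Let $(s',A')$ be the first state of the chain with $|A'|\le t$, or $(s,A)$ itself if there is none. Encode each step before $s'$ by the symbol $*$ if its feature is constant on the current set, and by its rank otherwise.

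A step $*$ leaves the set unchanged, so $s$ and the code determine $A'$. Each code satisfies $1\le B^2/\prod r^2$, where the product is over its ranks. The number of codes of length $j$ is therefore at most
$$B^2\Big(1+\sum_{r\ge1}r^{-2}\Big)^j\le3^jB^2 .$$
Each code leaves at most $2^t$ possibilities for $A$. Summing over $j$ and $s$ gives $O((3M)^DB^22^t)$ states.

If $t>0$, then $d=\lfloor c\sqrt L\rfloor\ge1$ and $2^t\le(5MKe^L)^9$. In all cases, there are thus $e^{O(L)}K^{O(d)}$ states. When the states are stored in a trie, each costs $O(K(n+D+\log K))$ operations. The term $\log K$ is absorbed by $K^{O(d)}$ if $d\ge1$. If $d=0$, then $G>0$ and $n\ge\ln K$. This proves part 2.

*Proof of part 3.* The retained set is a function of the sample. By part 1 and the tower property, $\mathbb E[\delta]$ is the probability that the *true* pair $(T,\boldsymbol k_T)$ is not retained. We bound this probability by $\varepsilon$ for every fixed $\boldsymbol k$ in the support of the prior. The sets $\mathcal X_s$ are then deterministic.

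For a node $v$ and $\boldsymbol x\in\mathcal X_v$, follow $\boldsymbol x$ from $v$ to the first node $v'$ with $\xi_{v'}=0$, possibly $v$ itself. Let $\bar\mu_v$ be the expectation of $\mu(\theta_{v'})$ over $\boldsymbol x$, given $\boldsymbol x\in\mathcal X_v$.

Call $s$ *fresh* if $|s|<D$, $\mathcal X_s\ne\emptyset$, and $\mathcal X_s$ does not fix $k_s$. For fresh $s$, put $p_a=\Pr\{x_{k_s}=a\mid\mathcal X_s\}$ and
$$\Delta_s=\max_a\ p_a\Big|\bar\mu_{sa}-\sum_{a'}p_{a'}\bar\mu_{sa'}\Big| .$$
This depends only on the variables $\xi,\theta$ strictly below $s$. Given all parameters, define also
$$z_s(k)=\max_a\big|\operatorname{Cov}(\phi(y),\mathbb 1\{x_k=a\}\mid\boldsymbol x\in\mathcal X_s)\big|.$$
For fresh $s\in\mathcal I(T)$, we have $z_s(k_s)=\Delta_s$. Finally, for $|u|<D$, let $\mathcal P(u)$ be the set of fresh nodes among $u$ and its ancestors.

*Step 1: small signals are unlikely.* Choose $\rho\in(0,1]$ such that $\beta=\gamma\rho$ satisfies $\bar gM^\beta<1$. Fix a fresh $s$ and a child $sa$. Walk down from $sa$, always taking a most probable child, until a node $v$ with $\xi_v=0$ is met. The number $R$ of steps satisfies $\Pr\{R\ge j\}\le\bar g^j$.

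Given all the $\xi$ and all the $\theta$ except $\theta_v$, the mean $\bar\mu_{sa}$ is an affine function of $\mu(\theta_v)$ with slope at least $M^{-R}$. Its coefficient in the $a$th term of $\Delta_s$ is $p_a(1-p_a)\ge\alpha/2$. Therefore $\Delta_s\le\tau$ confines $\mu(\theta_v)$ to an interval of length $4\tau M^R/\alpha$.

Let $\mathcal O_{sa}$ denote all variables $\xi,\theta$ outside the subtree rooted at $sa$. Assumption 2 and the inequality $\min\{1,x\}\le x^\rho$ give
$$\Pr\{\Delta_s\le\tau\mid\mathcal O_{sa}\}\le\kappa^\rho(4\tau/\alpha)^\beta\,\mathbb E[M^{\beta R}]\le c_1\tau^\beta,\tag{6}$$
where $c_1=\kappa^\rho(4/\alpha)^\beta/(1-\bar gM^\beta)$.

Such bounds multiply along a path. Let $s_1,\dots,s_h$ be fresh nodes on one path, in order of increasing depth. Suppose that $F_i\ge0$ and $\mathbb E[F_i(\Delta_{s_i})|\mathcal O_{s_ia}]\le e_i$ for every $a$, with constants $e_i$. Choose a child $s_1a$ off the path. Then $\Delta_{s_2},\dots,\Delta_{s_h}$ are functions of $\mathcal O_{s_1a}$. Conditioning on $\mathcal O_{s_1a}$ and using induction, we obtain
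$$\mathbb E\prod_iF_i(\Delta_{s_i})\le\prod_ie_i.\tag{7}$$

*Step 2: the product of the signals.* By (6),
$$\mathbb E[\Delta_s^{-\beta/2}|\mathcal O_{sa}]\le1+\int_1^\infty c_1x^{-2}\,\mathrm dx=1+c_1.$$
Fix $u$. By (7) and Markov's inequality, with probability at least $1-e^{-L}$,
$$\prod_{s\in\mathcal P(u)}\frac{\Lambda}{\Delta_s^2}\le\Lambda^D\big((1+c_1)^De^L\big)^{4/\beta}\le e^{cL}.\tag{8}$$
The last inequality holds for large $c$, because $D\le L/\ln2$.

*Step 3: few signals are hidden by noise.* Put $\nu_s=n\Pr(\mathcal X_s)/(4\ell)$. Call a fresh node *weak* if $\nu_s\ge1$ and $\Delta_s<12\nu_s^{-1/2}$.

List the nodes of $\mathcal P(u)$ with $\nu_s\ge1$ as $v_0,v_1,\dots$, starting from the deepest. Since $\Pr(\mathcal X_{v_0})\ge\alpha^D$, we have $\nu_{v_0}\ge e^G$. Each fresh split multiplies the probability of the cell by at most $1-\alpha\le e^{-\alpha}$. Hence $\nu_{v_j}\ge e^{G+\alpha j}$.

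By (6) and (7), the probability that $\mathcal P(u)$ contains at least $w$ weak nodes is at most
$$\sum_{0\le j_1<\dots<j_w}\ \prod_{i=1}^wc_112^\beta e^{-\beta(G+\alpha j_i)/2}\le\exp\Big(c_2w-\frac{\beta Gw}2-\frac{\alpha\beta w^2}4\Big)\tag{9}$$
for a constant $c_2\ge0$. Here we summed each geometric series over $j_i\ge i-1$.

Take $w=d+1>cL/(G+\sqrt L)$. If $G\ge\sqrt L$, then $Gw\ge cL/2$. Otherwise, $w^2\ge c^2L/4$. Moreover, $c_2w-\alpha\beta w^2/8\le2c_2^2/(\alpha\beta)$. The exponent in (9) is thus at most
$$\frac{2c_2^2}{\alpha\beta}-L\min\Big\{\frac{\beta c}4,\frac{\alpha\beta c^2}{32}\Big\}.$$
Since $L\ge1$, this is at most $-L$ for large $c$. Therefore, with probability at least $1-e^{-L}$, the set $\mathcal P(u)$ contains at most $d$ weak nodes.

*Step 4: sampling errors.* Condition on all parameters and fix a fresh $s$. The count $|A_s|$ is binomial with mean $4\ell\nu_s$. Markov's inequality for $e^{\pm|A_s|}$ gives
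$$2\ell\nu_s-\ell\le|A_s|\le8\ell\nu_s+\ell,$$
except with probability $2e^{-\ell}$.

Given a nonempty $A_s$, its data points are i.i.d. from the conditional distribution on $\mathcal X_s$. The scores use $2MK+1$ averages: those of $\phi(y)$, of the indicators, and of their products. By Hoeffding's inequality, each is within $\sqrt{\ell/|A_s|}$ of its mean, except with probability $2e^{-2\ell}$.

The total failure probability is at most $5MKe^{-\ell}=e^{-L}$. Outside this event, the following hold.

- If $\nu_s<1$, then $G=0$ because $\Pr(\mathcal X_s)\ge\alpha^D$. Hence $|A_s|\le9\ell=t$.
- If $\nu_s\ge1$, then $|A_s|\ge\ell\nu_s$. Hence $|\hat z(A_s,k)-z_s(k)|\le3\nu_s^{-1/2}$ for all $k$.

*Step 5: the true pair is retained.* There are fewer than $M^D$ nodes of depth less than $D$. Thus the conclusions of Steps 2–4 hold simultaneously, except with probability $3M^De^{-L}=3\varepsilon/4$. The probability that some data point passes through an inner node of $T$ at depth $D$ is zero if $D=D_{\max}$, and at most $n\bar g^D\le\varepsilon/4$ otherwise. Exclude all these events.

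Let $u\in\mathcal I(T)$ have $A_u\ne\emptyset$, so that $|u|<D$. Let $s$ be $u$ or an ancestor of $u$. If $s$ is not fresh, or if $\nu_s<1$, then $r_s(A_s,k_s)=1$. If $s$ is weak, its rank is at most $K$.

In the remaining case, all scores are accurate to within $\Delta_s/4$. Every feature ranked no later than $k_s$ then has $z_s(k)\ge\Delta_s/2$. To count these features, let $\boldsymbol e$ be the vector of indicators and $\boldsymbol\sigma=\operatorname{Cov}(\boldsymbol e,\phi(y)\mid\mathcal X_s)$. By the Cauchy–Schwarz inequality and Assumption 3,
$$\|\boldsymbol\sigma\|^2=\operatorname{Cov}(\boldsymbol\sigma^\top\boldsymbol e,\phi(y)\mid\mathcal X_s)\le\sqrt\Lambda\,\|\boldsymbol\sigma\|/2 .$$
Hence $\sum_kz_s(k)^2\le\Lambda/4$, which gives $r_s(A_s,k_s)\le\Lambda/\Delta_s^2$.

Every factor in (8) is at least one. Consequently, the product of the ranks from the root through $u$ is at most $e^{cL}K^d=B$. By induction down the path, each $(s,A_s)$ is a state whose load is at most the product of the preceding ranks, and $k_s\in\Gamma(s,A_s)$. The true pair is therefore retained. $\Box$

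If every $\pi_s$ is a point mass, all ranks equal one. Run with $D=D_{\max}$, Eqs. (3)–(5) are then exactly Proposition 1, and $\delta=0$ without Assumptions 1–3.

For unknown assignments, the guarantee is approximate and averaged over the data. By Markov's inequality, replacing $\varepsilon$ with $\varepsilon\varepsilon'$ gives $\delta\le\varepsilon$ with probability at least $1-\varepsilon'$. By part 1, the same bound applies to the relative error of the marginal likelihood.

Next, we read off the cost. We always have $L=O(\log(n/\varepsilon))$. In addition, $G\ge\eta L$ implies $d\le c/\eta$, and $G\ge cL$ implies $d=0$. This gives the following.

**Corollary 1.** *Expected error $\varepsilon$ is attained at these costs.*

1. *For all $n$, $K$ and $D_{\max}$: $(n/\varepsilon)^{O(1)}K^{O(\sqrt{\log(n/\varepsilon)})}$.*
2. *If $n\ge4\ell\alpha^{-D}e^{\eta L}$ with $0<\eta\le1$: $(n/\varepsilon)^{O(1)}K^{O(1/\eta)}$.*
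3. *If $n\ge4\ell\alpha^{-D}e^{cL}$: $nK(M^D/\varepsilon)^{O(1)}$.*

The same states can be used to predict at a new input $\boldsymbol x$.

**Corollary 2.** *Suppose also that $p(\theta_s)$ is the same at all nodes. Let $\tilde q(y|s,\emptyset)$ be the prior predictive distribution, and for each state put*
$$\tilde q(y|s,A)=(1-g_{s,A})\int p(y|\theta_s)\,p(\theta_s|(y_i)_{i\in A})\,\mathrm d\theta_s+\sum_{k\in\Gamma(s,A)}g_{s,A}(k)\,\tilde q(y|sx_k,A_{k,x_k}).$$
*Then $\tilde q(y|s_\lambda,[n])$ can be evaluated within the cost of Theorem 1. For any loss in $[0,1]$, a decision that minimizes the expected loss under it has Bayes risk within $\varepsilon$ of the optimum.*

*Proof.* The recursion averages the leaf predictions under (5), visiting each state at most once. By part 1 of Theorem 1, the exact predictive distribution is $(1-\delta)\tilde q+\delta q'$ for some distribution $q'$. A minimizer under $\tilde q$ therefore has excess posterior risk at most $\delta$. Taking the expectation completes the proof. $\Box$

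## 5. Lower bound: screening by statistical queries

One may ask whether better scores could remove the factor $K^{O(\sqrt D)}$. We study this in the statistical query model [17, 18].

Let $Q$ be the true distribution of one data point. A *screening procedure* adaptively submits real functions $\psi(\boldsymbol x,y)$. A *valid* answer is any number within $\sqrt{\operatorname{Var}_Q\psi/n}$ of $\mathbb E_Q\psi$. This tolerance is the standard error of a sample mean. The procedure may be randomized, and it finally outputs a family $\mathcal F$ of cells. A pair $(T,\boldsymbol k_T)$ is *covered* if all its nonempty leaf cells belong to $\mathcal F$.

Take $M=2$, uniform $\boldsymbol x$, uniform $\pi_s$, and $g_s=3/4$ for $s\in\mathcal I(T_{\max})$. Let $y\sim\mathrm{Bernoulli}(\theta_s)$, with $\theta_s$ uniform on $[0,1]$. Assumptions 1–3 hold. For an even integer $w$, put
$$H=2w^2,\qquad D_{\max}=H+w,\qquad K=2^{w^3},\qquad n=2^{H+3w/2}.$$

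**Theorem 2.** *Let $w$ be sufficiently large. For any screening procedure with at most $K^{w/10}$ queries and $|\mathcal F|\le K^{w/10}$, there is a valid way of answering under which the uncovered pairs have expected posterior probability at least $1/3$. Hence any distribution on covered pairs has expected total variation error at least $1/3$, however it is calculated from the sample.*

*Proof. Step 1: the true tree often contains a hidden cell.* Call a node $v$ of $T$ at depth $H$ a *needle* if:

- $v,v1,\dots,v1^{w-1}$ are inner nodes;
- their second children are leaves with parameters within $2^{-w}$ of $1/2$;
- the parameter $\theta^*$ of the leaf $v1^w$ lies in $[2/3,3/4]$.

Given the first $H$ levels, the nodes of $T$ at depth $H$ are needles independently, each with probability at least $(3/8)^w2^{-w^2}/12$.

Let $Z$ be the number of nodes at that depth. The offspring distribution has mean $3/2$ and variance $3/4$. Thus $\mathbb EZ=(9/4)^{w^2}$ and $\mathbb EZ^2\le2(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr\{Z\ge\mathbb EZ/10\}\ge0.405$. For large $w$, a needle therefore exists with probability at least $0.4$. Let $v$ be the first one. This choice does not depend on $\boldsymbol k$.

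All feature indices in $T_{\max}$ are distinct, except with probability $4^{D_{\max}}/K=o(1)$. Condition on their being distinct, on $\xi$ and $\theta$, and on the random bits of the procedure. Condition also on all indices except the tuple $J$ of the $w$ indices on the needle. Then $J$ is drawn uniformly without replacement, with at least $K/2$ choices at each draw. For a fixed set $J'$ of at most $D_{\max}$ features and $\tau>0$,
$$\Pr\{|J\cap J'|\ge\tau\}\le2^w(2D_{\max}/K)^\tau.\tag{10}$$

*Step 2: the queries miss this cell.* We follow the average correlation argument of [18]. Write $Q_J$ for $Q$, and $C_J$ for the cell of $v1^w$. Obtain $Q_0$ by changing the Bernoulli parameter to $1/2$ throughout $\mathcal X_v$. It does not depend on $J$. We have
$$\frac{\mathrm dQ_J}{\mathrm dQ_0}=1+U_J+V_J,\qquad U_J=(2\theta^*-1)(2y-1)\mathbb 1\{\boldsymbol x\in C_J\},$$
where $|V_J|\le2^{1-w}\mathbb 1\{\boldsymbol x\in\mathcal X_v\}$. In $L^2(Q_0)$,
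$$\sqrt n\,\|V_J\|\le2^{1-w/4},\qquad n\langle U_J,U_{J'}\rangle\le2^{|J\cap J'|-w/2}.$$
Also $Q_J\ge Q_0/2$, so $\operatorname{Var}_{Q_J}\psi\ge\operatorname{Var}_{Q_0}\psi/2$.

Fix a nonconstant query, normalized to have mean 0 and variance 1 under $Q_0$. For large $w$, the answer 0 is valid unless $|\langle\psi,U_J\rangle|>1/(2\sqrt n)$. Let $\mathcal B$ be the event $\langle\psi,U_J\rangle>1/(2\sqrt n)$, and suppose that it has probability $\zeta>0$. Apply the Cauchy–Schwarz inequality, and expand the squared norm using two independent copies of $J$. Splitting at overlap $w/4$ and using (10), we get
$$\frac14\le n\big\|\mathbb E[U_J|\mathcal B]\big\|^2\le2^{-w/4}+\zeta^{-2}\,2^{3w/2}(2D_{\max}/K)^{w/4}.$$
Thus $\zeta\le K^{-w/9}$ for large $w$. The same bound applies to $-\psi$.

Answer with $\mathbb E_{Q_0}\psi$ whenever this is valid, and with $\mathbb E_Q\psi$ otherwise. The run that always receives $Q_0$-answers does not depend on $J$. The actual run agrees with it, except with probability $2K^{w/10-w/9}=o(1)$. Discard the cells that fix more than $D_{\max}$ features, since they cannot be leaf cells. By (10) and a union bound, with probability $1-o(1)$, no remaining cell of $\mathcal F$ fixes $w/7$ or more features of $J$.

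*Step 3: the posterior needs such a cell.* Return to the unconditioned model. Draw $(T',\boldsymbol k',\boldsymbol\theta')$ from the posterior, independently of everything else given the sample. Let $f(\boldsymbol x)$ and $f'(\boldsymbol x)$ be the probabilities of $y=1$ under the true and the drawn parameters.

There are $2^{O(w^5)}$ cells that fix at most $D_{\max}$ features. Each contains at least $2^{w/2}$ data points in expectation. By the Chernoff and Hoeffding bounds, with probability $1-o(1)$, the sample mean of $y$ in every such cell is within $1/200$ of the average of $f$ there. The drawn and the true parameters have the same joint distribution with the sample, so this also holds for $f'$. The cell averages of $f$ and $f'$ then differ by at most $1/100$.

Suppose that these events and those of Steps 1 and 2 occur. For $k\in J$, let $\boldsymbol x^{(k)}$ be $\boldsymbol x$ with feature $k$ flipped. If $\boldsymbol x$ is uniform on $C_J$, then $\boldsymbol x^{(k)}$ is uniform on a cell inside one of the side leaves of the needle. Therefore
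$$\mathbb E_{\boldsymbol x\in C_J}\big[f'(\boldsymbol x)-f'(\boldsymbol x^{(k)})\big]\ge\frac16-2^{-w}-\frac2{100}\ge\frac17 .$$
The difference is at most one, and it vanishes unless the leaf cell of $T'$ containing $\boldsymbol x$ fixes $k$. Summing over $k\in J$ shows that some leaf cell of $T'$ fixes at least $w/7$ features of $J$. That cell is not in $\mathcal F$. The posterior draw is thus uncovered with probability at least $0.4-o(1)\ge1/3$. $\Box$

On these instances $w=\Theta(\sqrt{D_{\max}})$, and Theorem 1 costs $K^{O(w)}$ for fixed $\varepsilon$. The two exponents agree up to a constant factor. Theorem 2 concerns screening by statistical queries and is not a lower bound for arbitrary algorithms.

## 6. Comparison of costs

Table 1 collects the bounds. For example, take uniform features, $K=n$ and $D_{\max}=\lfloor0.9\log_Mn\rfloor$. Exhaustive summation then costs $n^{\Theta(\log n)}$, whereas the proposed method costs $n^{O(1)}$. The comparison is asymptotic: we have not optimized the constants or run experiments.

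**Table 1.** Costs with unknown assignments, for uniform features and fixed $\varepsilon,\eta>0$. Here $C$ is a sufficiently large constant. In the first row, exhaustive summation is truncated at depth $D$.

| Condition | Exhaustive summation [4–7] | Theorem 1 |
|---|---|---|
| none (bound in $n$) | $nK^{O(\log n)}$ | $n^{O(1)}K^{O(\sqrt{\log n})}$ |
| none (bound in $D_{\max}$) | $nK^{O(D_{\max})}$ | $n\,2^{O(D_{\max})}K^{O(\sqrt{D_{\max}})}$ |
| $n\ge M^{(1+\eta)D_{\max}}\ln K$ | $nK^{O(D_{\max})}$ | $(nK)^{O(1)}$ |
| $n\ge C^{D_{\max}}\ln K$ | $nK^{O(D_{\max})}$ | $nK\,2^{O(D_{\max})}$ |
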